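# A Short Proof of the Lyapunov Characterization of Integral-Input-Output to State Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ingalls proved that a forward complete, finite-dimensional system with locally Lipschitz dynamics is integral-input-output to state stable (iIOSS) if and only if it has a continuous iIOSS Lyapunov function. This note gives a short, self-contained proof. The Lyapunov function, its decay rate and the $\mathcal{KL}$ bound are each given by a formula, and no comparison principle or theorem on reachable sets is used. A separate argument shows, under the same hypotheses, that the Lyapunov function can be chosen smooth even when the set of input values is not compact.

## 1 Introduction

This note concerns systems with inputs and outputs,

$$\dot x(t)=f(x(t),u(t)),\qquad y(t)=h(x(t)). \tag{1}$$

The maps $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^p$ are continuous, and the input values lie in a nonempty set $\mathbb U\subseteq\mathbb R^m$, which may be all of $\mathbb R^m$. On each ball, the maps $f(\cdot,\mu)$, $\mu\in\mathbb U$, are assumed to have a common Lipschitz constant. (Remark 3.5 weakens this assumption.)

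Input to state stability (ISS) [17] has an integral variant, iISS [18, 3]. It also has variants which express zero-detectability: output to state stability (OSS) and input-output to state stability (IOSS) [20, 13]. The iIOSS property combines these ideas. It bounds the state by a decaying transient plus the accumulated energy of the input and output. Ingalls [12, Theorem 1] characterized it by the existence of a continuous Lyapunov function, and our purpose is to prove that theorem more simply.

In [12], sufficiency rests on a factorization lemma for positive definite functions, a comparison principle for semicontinuous functions, and a $\mathcal{KL}$ estimate for scalar differential inequalities from [3]. Necessity uses a time-weighted value function. Its analysis requires a continuous family of time horizons derived from [18], the reachable set theorem of Angeli and Sontag [2], and separate proofs of lower and upper semicontinuity. We replace all of this by three observations.

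- For sufficiency, it is enough to examine a trajectory at the one instant when its decay rate is smallest.
- If the value function charges twice the energy of *both* signals, then the iIOSS estimate itself bounds every trajectory with positive payoff. Continuity follows from one use of Gronwall's inequality.
- An exponential average of such value functions decreases strictly. This follows from a change of variable in an integral, which also gives the rate.

Several ingredients are borrowed. The value function is of the available storage type of Willems [21], as adapted to integral estimates in [3, 4, 12]. The input energy, but not the output energy, is already doubled in [12]. Taking a supremum over the future and then averaging against $e^{-s}$ is Conley's construction for attractors of flows [11] (see also [8]); we adapt it to dissipation inequalities. The passage from subgradients to trajectories is standard [10] and is quoted in [12]. We prove it using a time-dependent inf-convolution, a device from the theory of semicontinuous viscosity solutions [7, 6].

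The closest later results we know are those of Allan, Rawlings and Teel [1] in discrete time and of Schiller and Müller [16] in continuous time. They treat incremental estimates in which past signals are discounted. Discounting yields exponential decay directly, but it also implies a supremum norm estimate, which iIOSS systems need not satisfy [12, Remark 2.3]. The recent converse theorems in [5, 9] concern ISS and OSS. The iISS argument in [4] obtains strict decay from asymptotic stability of the unforced system, which is unavailable here.

### 1.1 Basic Definitions and Notation

We write $|\cdot|$ for the Euclidean norm and $a^+=\max\{a,0\}$. An *input* is a measurable, locally essentially bounded function on $\mathbb R_{\ge0}$ with values in $\mathbb U$ almost everywhere. The solution of (1) from $\xi$ under the input $u$ is $x(t,\xi,u)$, and its output is $y(t,\xi,u)$. The system is *forward complete* if all solutions exist for all $t\ge0$.

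A function is *positive definite* if it vanishes at zero and is positive elsewhere. The class $\mathcal K$ consists of the continuous, strictly increasing, positive definite functions on $\mathbb R_{\ge0}$, and $\mathcal K_\infty$ of its unbounded members. We write $\beta\in\mathcal{KL}$ if each $\beta(\cdot,t)$ is in $\mathcal K$ and each $\beta(r,\cdot)$ is continuous and decreases to zero.

**Definition 1.1** The *viscosity subdifferential* $\partial_DV(\xi)$ of $V:\mathbb R^n\to\mathbb R$ is the set of vectors $\zeta$ such that

$$V(\xi+d)\ge V(\xi)+\zeta\cdot d+o(|d|)\qquad\text{as } d\to0.$$

In particular, if $q$ is differentiable and $V+q$ has a minimum at $z$, then $-\nabla q(z)\in\partial_DV(z)$.

## 2 The integral-Input-Output to State Stability Property

**Definition 2.1** A forward complete system (1) is *iIOSS* if there are $\alpha\in\mathcal K_\infty$, $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$ such that

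$$\alpha(|x(t,\xi,u)|)\le\beta(|\xi|,t)+E(t,\xi,u) \tag{2}$$

for all $\xi$, all inputs $u$ and all $t\ge0$, where

$$E(t,\xi,u):=\int_0^t\gamma_1(|y(s,\xi,u)|)+\gamma_2(|u(s)|)\,ds.$$

### 2.1 iIOSS Lyapunov Functions

**Definition 2.2** An *iIOSS Lyapunov function* is a continuous $V:\mathbb R^n\to\mathbb R_{\ge0}$ which satisfies

$$\underline\alpha(|\xi|)\le V(\xi)\le\overline\alpha(|\xi|), \tag{3}$$

$$\zeta\cdot f(\xi,\mu)\le w(\xi,\mu):=-\kappa(|\xi|)+\sigma_1(|h(\xi)|)+\sigma_2(|\mu|) \tag{4}$$

for all $\xi\in\mathbb R^n$, $\mu\in\mathbb U$ and $\zeta\in\partial_DV(\xi)$, with some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$, some $\sigma_1,\sigma_2\in\mathcal K$ and some continuous positive definite $\kappa$.

Inequality (4) can be integrated along solutions.

**Proposition 2.3** If $V$ is lower semicontinuous and satisfies (3) and (4), then along every solution of (1),

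$$V(x(t_2))-V(x(t_1))\le\int_{t_1}^{t_2}w(x(t),u(t))\,dt\qquad(0\le t_1\le t_2). \tag{5}$$

*Proof.* Let $B$ be a closed ball containing all points within distance $1$ of $x([t_1,t_2])$, and let $L$ be a Lipschitz constant for $f$ on $B$. For $k>0$ and $t\in[t_1,t_2]$, put

$$q(t,z)=ke^{-2Lt}|x(t)-z|^2,\qquad \varphi_k(t)=\min_{z\in\mathbb R^n}\{V(z)+q(t,z)\}.$$

Comparison with $z=x(t)$ shows that each minimizer satisfies $V(z)+q(t,z)\le V(x(t))$. Hence $|z-x(t)|=O(k^{-1/2})$ uniformly in $t$, and lower semicontinuity gives $\varphi_k(t)\to V(x(t))$ as $k\to\infty$. For large $k$ the minimizers lie in $B$. Then $\varphi_k$ is a minimum of uniformly Lipschitz functions of $t$, and so is Lipschitz.

For almost every $t\in(t_1,t_2)$, the derivative $\dot\varphi_k(t)$ exists and (1) holds. Fix such a $t$ and a minimizer $z$. Then $\zeta:=2ke^{-2Lt}(x(t)-z)$ belongs to $\partial_DV(z)$. The function $V(z)+q(\cdot,z)$ touches $\varphi_k$ from above at $t$, so their derivatives agree:

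$$\dot\varphi_k(t)=\zeta\cdot f(x(t),u(t))-L|\zeta|\,|x(t)-z|\le\zeta\cdot f(z,u(t))\le w(z,u(t)).$$

As $k\to\infty$, the right side tends uniformly to $w(x(t),u(t))$. Integrating and passing to the limit gives (5). ∎

## 3 Lyapunov Characterization

**Theorem 1** (Ingalls [12]) *A forward complete system (1) has one of the following properties if and only if it has the other.*

1. *It is iIOSS.*
2. *It has an iIOSS Lyapunov function.*

**Remark 3.1** As in [12], the proof of $(2\Rightarrow1)$ needs only lower semicontinuity of $V$.

**Remark 3.2** The further standing assumptions of [12], that $h$ is locally Lipschitz, $h(0)=0$ and $f(0,0)=0$, will not be used.

A smooth Lyapunov function is obtained in [12] for compact $\mathbb U$, and the general case is posed there as an open question. The following supplement answers it. It is proved last and plays no part in the proof of Theorem 1.

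**Lemma 3.3** A forward complete iIOSS system (1), with any input value set $\mathbb U$, has an iIOSS Lyapunov function of class $C^\infty$.

### 3.1 Sufficiency

*Proof.* Theorem 1 $(2\Rightarrow1)$

Let $V$ satisfy (3) and (4). Put $\rho(r)=\underline\alpha^{-1}(2\overline\alpha(r))$ and

$$\beta(r,t):=e^{2\overline\alpha(r)}\max_{0\le c\le\rho(r)}\overline\alpha(c)\,e^{-t\kappa(c)}.$$

This function is continuous, of class $\mathcal K$ in $r$, and decreasing in $t$. For each $c\ge0$, the expression being maximized decreases to zero as $t\to\infty$. By Dini's theorem it does so uniformly on $[0,\rho(r)]$. Thus $\beta\in\mathcal{KL}$.

Fix $\xi$, $u$ and $t$, and write

$$x(s)=x(s,\xi,u),\qquad a=\overline\alpha(|\xi|),\qquad S=\int_0^t\sigma_1(|h(x(s))|)+\sigma_2(|u(s)|)\,ds.$$

For $0\le s\le t$, inequality (5) on $[0,s]$ and on $[s,t]$ gives

$$V(x(s))+\int_0^s\kappa(|x(\tau)|)\,d\tau\le a+S, \tag{6}$$

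$$V(x(t))\le V(x(s))+S. \tag{7}$$

If $S\ge a$, then $V(x(t))\le2S$ by (6). If $S<a$, choose $s\in[0,t]$ minimizing $\kappa(|x(s)|)$, and let $c=|x(s)|$. Using (6) at time $s$ gives $c\le\rho(|\xi|)$, and using it at time $t$ gives $t\kappa(c)\le2a$. Hence

$$V(x(s))\le\overline\alpha(c)\le\overline\alpha(c)\,e^{2a-t\kappa(c)}\le\beta(|\xi|,t).$$

In view of (7), both cases give

$$\underline\alpha(|x(t)|)\le V(x(t))\le\beta(|\xi|,t)+2S.$$

This is (2) with $\alpha=\underline\alpha$ and $\gamma_i=2\sigma_i$. ∎

### 3.2 Necessity

Assume (2), and define the payoff

$$J(t,\xi,u):=\big[\alpha(|x(t,\xi,u)|)-2E(t,\xi,u)\big]^+.$$

Applying (2) uses up only one of the two copies of $E$:

$$J(t,\xi,u)\le\big[\beta(|\xi|,t)-E(t,\xi,u)\big]^+. \tag{8}$$

**Lemma 3.4** Given $r,\varepsilon>0$, there is $\delta>0$ such that

$$|J(t,\xi,u)-J(t,\eta,u)|\le\varepsilon$$

for all $t\ge0$ and all inputs $u$, whenever $|\xi|,|\eta|\le r$ and $|\xi-\eta|\le\delta$.

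*Proof.* Choose $T$ with $\beta(r,T)\le\varepsilon$, and put $R=\alpha^{-1}(2\beta(r,0))$. On the ball $\{|z|\le R+1\}$, let $L$ be a Lipschitz constant for $f$, and let $\omega$ be a common modulus of continuity for $\alpha(|\cdot|)$ and $\gamma_1(|h(\cdot)|)$. Choose $\delta$ with

$$e^{LT}\delta<1,\qquad(1+2T)\,\omega(e^{LT}\delta)\le\varepsilon.$$

By symmetry it suffices to bound $J(t,\xi,u)-J(t,\eta,u)$ from above. Since $J\ge0$, we may suppose that $J(t,\xi,u)>\varepsilon$. Then (8) forces

$$t\le T,\qquad E(t,\xi,u)\le\beta(r,0). \tag{9}$$

As $E$ is nondecreasing in time, (2) now gives $|x(s,\xi,u)|\le R$ for all $s\in[0,t]$. On this interval, Gronwall's inequality yields

$$|x(s,\xi,u)-x(s,\eta,u)|\le e^{LT}\delta<1$$

for as long as the second solution stays in the ball. That solution therefore cannot reach the boundary, and the bound holds on all of $[0,t]$. The two payoffs contain the same input term, so they differ by at most $(1+2T)\,\omega(e^{LT}\delta)\le\varepsilon$. ∎

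*Proof.* Theorem 1 $(1\Rightarrow2)$

For $s\in\mathbb R$, let $W(s,\xi)$ be the best payoff available from time $s$ onward, and let $V$ be a delayed exponential average of it:

$$W(s,\xi):=\sup_u\,\sup_{t\ge s^+}J(t,\xi,u),\qquad V(\xi):=\int_0^\infty e^{-s}\,W(s-1,\xi)\,ds.$$

*Bounds and continuity.* The function $W(\cdot,\xi)$ is nonnegative, nonincreasing, and constant on $(-\infty,0]$. Taking $t=0$ for the first inequality and using (8) for the second, we have

$$W(0,\xi)\ge\alpha(|\xi|),\qquad W(s,\xi)\le\beta(|\xi|,s)\quad(s\ge0). \tag{10}$$

Consequently

$$(1-e^{-1})\,\alpha(|\xi|)\le V(\xi)\le\beta(|\xi|,0),$$

which is (3). The estimate in Lemma 3.4 is preserved by suprema and by averages, so $V$ is continuous.

*The rate.* By (10) and the monotonicity of $W(\cdot,\xi)$,

$$W(0,\xi)-V(\xi)=\int_0^\infty e^{-s-1}\big(W(0,\xi)-W(s,\xi)\big)\,ds\ge\kappa(|\xi|), \tag{11}$$

where

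$$\kappa(r):=\int_0^\infty e^{-s-1}\big[\alpha(r)-\beta(r,s)\big]^+\,ds.$$

This function is continuous by dominated convergence. It is positive definite because $\beta(r,s)\to0$ as $s\to\infty$.

*Decrease.* Fix $\xi\in\mathbb R^n$, a constant input $\mu\in\mathbb U$ and $\tau\in(0,1]$, and put $\xi_\tau=x(\tau,\xi,\mu)$. Given an input $u$, let $\hat u$ consist of $\mu$ on $[0,\tau)$ followed by $u$. Then

$$x(t+\tau,\xi,\hat u)=x(t,\xi_\tau,u),\qquad E(t+\tau,\xi,\hat u)=E(\tau,\xi,\mu)+E(t,\xi_\tau,u).$$

Thus $J(t,\xi_\tau,u)\le J(t+\tau,\xi,\hat u)+2E(\tau,\xi,\mu)$, and taking suprema gives

$$W(s,\xi_\tau)\le W(s+\tau,\xi)+2E(\tau,\xi,\mu)\qquad(s\in\mathbb R).$$

We average this inequality and change variables. Since $W(s-1,\xi)=W(0,\xi)$ for $s\le\tau$,

$$\begin{aligned}
V(\xi_\tau)-2E(\tau,\xi,\mu)&\le e^\tau\int_\tau^\infty e^{-s}\,W(s-1,\xi)\,ds\\
&=e^\tau\big(V(\xi)-(1-e^{-\tau})W(0,\xi)\big)\\
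&=V(\xi)-(e^\tau-1)\big(W(0,\xi)-V(\xi)\big)\\
&\le V(\xi)-\tau\kappa(|\xi|),
\end{aligned}$$

where the last step uses (11).

Finally, $\xi_\tau=\xi+\tau f(\xi,\mu)+o(\tau)$. Each $\zeta\in\partial_DV(\xi)$ therefore satisfies $V(\xi_\tau)-V(\xi)\ge\tau\,\zeta\cdot f(\xi,\mu)+o(\tau)$. Dividing by $\tau$ and letting $\tau\to0$, we obtain

$$\zeta\cdot f(\xi,\mu)\le-\kappa(|\xi|)+2\gamma_1(|h(\xi)|)+2\gamma_2(|\mu|).$$

This is (4), and Theorem 1 is proved. ∎

**Remark 3.5** All results remain true if the Lipschitz condition on $f$ is uniform only over bounded sets of input values, as for bilinear systems. Only Lemma 3.4 uses more than this. Choose a continuous increasing function $\ell$ such that $f(\cdot,\mu)$ is $\ell(c)$-Lipschitz on $\{|z|\le c\}$ whenever $\mu\in\mathbb U$ and $|\mu|\le c$. Before defining $J$, add $\ell-\ell(0)$ to $\gamma_2$, which preserves (2). In Lemma 3.4, the Lipschitz constant of $f(\cdot,u(s))$ is then at most $\ell(R+1)+\gamma_2(|u(s)|)$. By (9), the proof goes through with $T\ell(R+1)+\beta(r,0)$ in place of $LT$.

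It remains to prove the supplement. Its tools are familiar: inf-convolution and mollification [13, 15], flattening at the origin [14], and absorption of large inputs into the gain [19]. The freedom to enlarge the gain matters, since smoothing can fail for a prescribed supply rate [15].

*Proof.* (Lemma 3.3)

By Theorem 1 there is a continuous $V$ satisfying (3) and (4). Throughout, $\mu$ denotes an element of $\mathbb U$.

*Local approximation.* We claim that for any $M,\varepsilon>0$ there is a smooth $G:\mathbb R^n\to\mathbb R$ with

$$|G(\xi)-V(\xi)|<\varepsilon,\qquad\nabla G(\xi)\cdot f(\xi,\mu)\le w(\xi,\mu)+\varepsilon\qquad(|\xi|,|\mu|\le M). \tag{12}$$

Let $V_k(\xi)=\min_z\{V(z)+k|\xi-z|^2\}$. Each minimizer satisfies $k|\xi-z|^2\le V(\xi)-V(z)\le V(\xi)$. Minimizers are thus locally bounded, so $V_k$ is locally Lipschitz. Uniformly on $\{|\xi|\le M+1\}$, the same inequality gives $z-\xi\to0$ as $k\to\infty$. Continuity of $V$ then gives $k|\xi-z|^2\to0$ and $V_k\to V$, also uniformly there.

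Wherever $V_k$ is differentiable, and so almost everywhere, $\nabla V_k(\xi)=2k(\xi-z)\in\partial_DV(z)$. Let $L$ be a Lipschitz constant for $f$ on $\{|z|\le M+2\}$. For large $k$ we have $|V_k-V|<\varepsilon/2$ on $\{|\xi|\le M+1\}$ and, almost everywhere on this ball,

$$\nabla V_k(\xi)\cdot f(\xi,\mu)\le w(z,\mu)+2Lk|\xi-z|^2\le w(\xi,\mu)+\varepsilon/2\qquad(|\mu|\le M).$$

Fix such a $k$. The gradient $\nabla V_k$ is bounded on the ball, and $f$ and $w$ are uniformly continuous on bounded sets. Convolving $V_k$ with a nonnegative mollifier of sufficiently small support therefore gives (12).

*Gluing.* For $j\in\mathbb Z$, the set $A_j=\{2^j\le V\le8\cdot2^j\}$ is compact and omits the origin. By (12) there is a smooth $G_j$ such that, for $\xi\in A_j$,

$$|G_j(\xi)-V(\xi)|<2^j,\qquad\nabla G_j(\xi)\cdot f(\xi,\mu)\le w(\xi,\mu)+\tfrac12\kappa(|\xi|)\quad\text{if }|\mu|\le|\xi|. \tag{13}$$

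Take a smooth $\theta$ which equals $0$ on $(-\infty,2]$ and $1$ on $[7,\infty)$, with $0<\theta'\le1/4$ on $(2,7)$. Define

$$F_j=\begin{cases}0&\text{where }V<2^j,\\ 2^j\,\theta(2^{-j}G_j)&\text{on }A_j,\\ 2^j&\text{where }V>8\cdot2^j.\end{cases}$$

By (13), $F_j$ is constant near each boundary point of $A_j$, so it is smooth. Moreover $\nabla F_j=b_j\nabla G_j$, where the continuous function $b_j$ equals $\theta'(2^{-j}G_j)$ on $A_j$ and zero elsewhere. Both $F_j$ and $b_j$ are positive where $3\le2^{-j}V\le6$, and these sets cover $\mathbb R^n\setminus\{0\}$.

Put $c_j=1$ for $j\ge0$. For $j<0$, choose $c_j\in(0,1]$ so that all partial derivatives of $c_jF_j$ of order at most $|j|$ are bounded by $2^j$. Set

$$\widetilde V=\sum_{j\in\mathbb Z}c_jF_j,\qquad b=\sum_{j\in\mathbb Z}c_jb_j.$$

In the first sum, the part with $j\ge0$ is locally finite, and the rest converges uniformly with all derivatives. Thus $\widetilde V$ is smooth. It is positive definite and tends to infinity with $|\xi|$, so it satisfies bounds of the form (3).

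Away from the origin, the family $\{A_j\}$ is locally finite and each point lies in at most four of its members. Hence $b$ is continuous there, with $0<b\le1$. It follows that

$$\widetilde\kappa(r):=\tfrac12\kappa(r)\min_{|\xi|=r}b(\xi)$$

is continuous and positive definite. For $|\mu|<|\xi|$, summing (13) with the weights $c_jb_j(\xi)$ gives

$$\nabla\widetilde V(\xi)\cdot f(\xi,\mu)\le-\widetilde\kappa(|\xi|)+\sigma_1(|h(\xi)|)+\sigma_2(|\mu|).$$

*Large inputs.* For $|\mu|\ge|\xi|$, the left side is at most $-\widetilde\kappa(|\xi|)+\sigma(|\mu|)$, where

$$\sigma(r):=\max\big\{|\nabla\widetilde V(\eta)\cdot f(\eta,\nu)|+\widetilde\kappa(|\eta|)\;:\;\eta\in\mathbb R^n,\ \nu\in\mathbb R^m,\ |\eta|,|\nu|\le r\big\}.$$

This function is continuous and nondecreasing, and $\sigma(0)=0$ because $\nabla\widetilde V(0)=0$. Therefore $\widetilde V$ satisfies (4) with rate $\widetilde\kappa$ and gains $\sigma_1$ and $\sigma_2+\sigma\in\mathcal K$. ∎
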